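# Exact Bayesian Inference from Debiased Summary Statistics: Nuisance Insensitivity and Its Sharp Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased estimators allow valid inference on a target parameter while leaving the nuisance method almost unrestricted. Ordinary posteriors lack this property, since the nuisance prior can bias the target. A recent proposal for semi-supervised inference avoids the bias by giving debiased summary statistics a working likelihood. This paper determines how far the same idea can be taken with Bayes' rule and the true likelihood of the summaries. A summary of the data is constructed for which the exact posterior of the target is asymptotically Gaussian and efficient, simultaneously for all regular priors that do not exclude the true mean and residual variance. No entropy, contraction or no-bias condition is placed on the nuisance prior. The summary contains one differentially private draw of the nuisance. A converse, valid for every possible summary, shows that a privacy-type bound on the likelihood is also necessary. For a $q$-smooth regression function of $p$ covariates, a summary can be nuisance-insensitive and estimate the nuisance to accuracy $\delta_n$ if and only if $\delta_n/n^{-q/(2q+2p)}\to\infty$. This is the minimax rate in twice the dimension. Below this threshold, every regular prior is arbitrarily close to one whose credible intervals have coverage tending to zero along a subsequence, at a fixed distribution in its support.

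**Keywords:** Bayesian semi-parametric inference; Summary statistics; Debiasing; Bernstein–von Mises theorem; Differential privacy; Semi-supervised inference.

## 1 Introduction and overview of contributions

In a semi-supervised (SS) study, $n$ observations of an outcome $Y$ and covariates $X$ are accompanied by a larger sample of $X$ alone. Efficient inference on $\theta_0=\mathbb E(Y)$ requires learning the *nuisance function* $m_0(X)=\mathbb E(Y\mid X)$. Debiased estimators remove the first-order effect of this step (Chernozhukov et al., 2018). Posteriors need not do so. A nuisance prior can invalidate credible intervals for the target even when it estimates the nuisance well (Robins and Ritov, 1997; Castillo and Rousseau, 2015). The usual remedies tailor the prior (Ray and van der Vaart, 2020), correct the posterior (Breunig et al., 2025; Yiu et al., 2025), or replace the likelihood by a loss (Javurek et al., 2026).

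Sert, Chakrabortty and Bhattacharya (2025) propose another route, called Bayesian debiased modeling and inference (BDMI). They draw the nuisance once in each fold, give the resulting *summary statistics* a Gaussian working likelihood, and average posterior draws across folds. They prove a Bernstein–von Mises (BvM) theorem and advocate summary statistics as a general tool for Bayesian semi-parametrics. Their distribution, however, is not obtained by conditioning in a joint model for the parameter and the data. This leaves two questions:

- Can *exact* Bayesian updating on a summary be insensitive to the nuisance prior?
- If so, how much information about the nuisance can the summary keep?

We answer both.

1. **A BvM theorem that is uniform over priors.** Report a rounded debiased estimator, a noisy variance estimate, and any statistic that is differentially private at level $o(n^{-1/2})$. Theorem 4.1 gives a finite-sample Gaussian approximation to the exact posterior, with an arbitrary and possibly misspecified nuisance prior. It applies to general functionals. In the SS setting its limit is that of BDMI, and no sample splitting is needed.
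2. **A converse for all summaries.** Theorem 4.2 shows that if credible intervals are valid for all regular priors, then the summary's log-likelihood ratio between nuisance values at distance $\delta$ is at most of order $\sqrt n\,\delta+\log n$. For the full data, the usual order is $n\delta^2$.
3. **The sharp price.** Theorem 4.3 identifies $n^{-q/(2q+2p)}$ as the exact threshold for nuisance accuracy over a Hölder class. The unrestricted minimax rate is $n^{-q/(2q+p)}$.

Conditioning on an insufficient statistic goes back at least to Pratt (1965). Robins (2004) suggested it for doubly robust inference. Limit theorems include Doksum and Lo (1990), Clarke and Ghosh (1995) and Frazier et al. (2018). Ritmeester (2026) obtains credible intervals from a noisy mean without specifying a nuisance prior. These results concern summaries of fixed dimension and do not determine how much more can be reported. In exact form, that question has a negative answer: a statistic that determines the full-data posterior of the target for every prior must be sufficient for the whole parameter (Hájek, 1967). Our results give an asymptotic version with a nontrivial answer. The view of a report as addressed to readers with different priors follows Andrews and Shapiro (2021).

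Several tools come from the privacy literature. Dwork et al. (2015) showed that a sufficiently private release is nearly independent of the data. Lemma S1(a) is a form of an inequality of Karwa and Vadhan (2018). Proposition 3.1 adapts private hypothesis selection to regression (Bun et al., 2019; Aden-Ali et al., 2021). To our knowledge, the uniform posterior approximation and its converse are new. In particular, the converse assumes no privacy constraint.

Section 2 gives the setup, Section 3 the construction, and Section 4 the theory. Section 5 concludes. All proofs are in the Supplement.

## 2 The problem setup and key preliminary ideas

The labeled data $\mathcal L$ are $n$ independent copies of $Z=(Y,X)\sim P$. The unlabeled data $\mathcal U$ are $N\ge n$ further independent copies of $X$. Write $\mathcal D=(\mathcal L,\mathcal U)$. In the *SS setting*, $Y\in[0,1]$, $\theta(P)=\mathbb E_P Y$ and $m_P(X)=\mathbb E_P(Y\mid X)$. For each fixed $[0,1]$-valued function $m$, the debiased estimator

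$$
T_m=\frac1n\sum_{\mathcal L}\{Y_i-m(X_i)\}+\frac1N\sum_{\mathcal U}m(X_i)
$$

has mean $\theta(P)$ and variance $v_m(P)/n$, where

$$
v_m(P)=\mathrm{Var}_P\{Y-m(X)\}+(n/N)\mathrm{Var}_P\{m(X)\}.
$$

Theorems 4.1 and 4.2 hold more generally, for any model $\mathcal P$ for $Z$ and any real functional $\theta$, with or without $\mathcal U$.

### 2.1 Preliminaries: Notation, reports and regular priors

Total variation (TV) distance is $\|P-P'\|_{\rm TV}=\sup_A|P(A)-P'(A)|$. The support of a prior refers to this distance. Norms of regression functions are taken under the true law of $X$. Spaces are standard Borel, and indexed families are jointly measurable.

A *report* $R$ is any function of $\mathcal D$, possibly randomized. Given a prior $\Pi$ on $\mathcal P$, the *exact posterior* $\Pi_\theta(\cdot\mid R)$ is the conditional law of $\theta(P)$ given $R$, when $P\sim\Pi$ and $\mathcal D$ is sampled from $P$. At a true distribution $P_0$, with $\theta_0=\theta(P_0)$, the equal-tailed $1-\alpha$ credible interval has coverage

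$$
\mathrm{CovP}_\alpha(\Pi,P_0)=\mathbb P_{P_0}\big[\Pi(\theta\le\theta_0\mid R)\ge\alpha/2,\ \ \Pi(\theta\ge\theta_0\mid R)\ge\alpha/2\big].
$$

**Definition 2.1 (Regular priors).** Let $I$ be a compact interval and $L\ge1$. A prior is *$L$-regular on $I$* if $\Pi(\theta\in I)\ge1/L$ and, conditionally on this event, $P$ can be generated as $P_{\theta,\eta}$ in the following way. The nuisance $\eta$ has an arbitrary law $\nu$, and $\theta$ has a conditional density $\pi(\cdot\mid\eta)$ on $I$. For all $\eta$ and $t,t'\in I$, we have $\theta(P_{t,\eta})=t$ and

$$
\|P_{t,\eta}-P_{t',\eta}\|_{\rm TV}\le L|t-t'|,\qquad
|\log\pi(t\mid\eta)-\log\pi(t'\mid\eta)|\le L|t-t'|.
$$

**Remark 2.1 (Examples).** The parametrization may differ between priors, and the curves $t\mapsto P_{t,\eta}$ need not be least favorable. Mixtures of $L$-regular priors are $L$-regular.

For binary $Y$, put *any* prior on a real function $f$ and on the law of $X$. Draw $\theta$ independently from a positive smooth density on $(0,1)$. Set $m=\mathrm{expit}(\lambda+f)$, with $\lambda$ chosen so that $\mathbb E\,m(X)=\theta$. Then $m$ increases pointwise with $\theta$, so the TV distance above equals $|t-t'|$. This prior is regular on every compact interval in $(0,1)$. Gaussian process, tree and neural network priors for $f$ are all allowed.

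### 2.2 A motivating two-parameter example

Let $T\sim\mathcal N(\theta,1/n)$ and $U\sim\mathcal N(u,1/n)$ be independent. Write $u=\eta+\theta$, and take an improper prior that is flat in $\theta$ and proportional to $e^{-\kappa\eta}$. The posterior of $\theta$ given $T$ is $\mathcal N(T,1/n)$. Given $(T,U)$, it is $\mathcal N(T+\kappa/n,1/n)$. Thus information about the nuisance turns prior shrinkage into first-order bias once $\kappa$ is of order $\sqrt n$.

Now replace $U$ by a noisy version whose log-likelihood is $\lambda$-Lipschitz in $u$. After integrating over *any* proper prior for $\eta$, its log-likelihood is still $\lambda$-Lipschitz in $\theta$. Its effect is therefore negligible if $\lambda=o(\sqrt n)$. We next enforce this slope bound in all directions of a nonparametric model.

## 3 A report based on one private nuisance draw

A randomized statistic $S$ of $\mathcal L$ is *$\beta$-private* if it has a positive conditional density $k(s\mid\mathcal L)$, relative to a fixed measure, that changes by a factor of at most $e^\beta$ when one observation is replaced. This is pure differential privacy (Dwork et al., 2006).

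For each possible value $s$, let $T_s$ be an estimator of $\theta$. Let $\widehat v_s$ be a function of $\mathcal L$ that changes by at most $b/n$ when one observation is replaced, where $b\ge1$. Put $v_s(P)=\mathbb E_P\widehat v_s$.

In the SS setting, $S$ is a $[0,1]$-valued function and $T_s$ is as in Section 2. We obtain $\widehat v_s$ by estimating both variances in $v_s(P)$ by unbiased sample variances on $\mathcal L$. Then $b=5$ by Lemma S2.

> **Algorithm 1 (The report).** Input: $n^{-1/2}\log n\le\varepsilon\le1$ and $0<h\le1$.
>
> 1. Draw one $(\varepsilon/\sqrt n)$-private statistic $S$.
> 2. Set $V=\widehat v_S+bE/(2\sqrt{n\varepsilon})$, where $E$ is an independent standard Laplace variable.
> 3. Round $T_S$ to the nearest multiple $\overline T$ of $h/\sqrt n$.
>
> Output: $R=(S,V,\overline T)$.

One choice of $S$ is a single draw from a tempered regression posterior, as in Wang et al. (2015). Its density relative to any prior on $[0,1]$-valued functions is proportional to $\exp[-(\varepsilon/(2\sqrt n))\sum_i\{Y_i-m(X_i)\}^2]$. To reach the optimal rate, we use a different loss.

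**Proposition 3.1.** *Let $\mathcal M$ be a set of $M$ functions with values in $[0,1]$, and define*

$$
d_n(m)=\max_{m'\in\mathcal M}\Big|\frac1n\sum_{\mathcal L}\{Y_i-m(X_i)\}\,\mathrm{sgn}\{m'(X_i)-m(X_i)\}\Big|.
$$

*Draw $S=m\in\mathcal M$ with probability proportional to $\exp\{-\varepsilon\sqrt n\,d_n(m)/4\}$. Then $S$ is $(\varepsilon/\sqrt n)$-private, and for every $P$,*

$$
\mathbb E_P\|S-m_P\|_1\le3\min_{m\in\mathcal M}\|m-m_P\|_1+\sqrt{\frac{8\log(2M^2)}n}+\frac{4\log M}{\varepsilon\sqrt n}.
$$

**Remark 3.1 (The role of rounding).** An estimator can be changed by less than $1/n$ so that its later digits encode all of $\mathcal D$. It keeps its limiting distribution, but conditioning on it gives the full-data posterior. A central limit theorem alone therefore cannot justify conditioning on an unrounded estimator.

## 4 Theoretical properties of the exact posterior

**Assumption 4.1.** There are $C_0\ge1$, $v_0>0$ and $\rho\ge0$ such that $0\le\widehat v_s\le C_0$ and, for every fixed $s$ and every $P\in\mathcal P$:

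(i) if $v_s(P)\ge v_0/4$, the law of $\sqrt n\{T_s-\theta(P)\}$ is within Kolmogorov distance $\rho$ of $\mathcal N(0,v_s(P))$;

(ii) $\mathbb P_P\{\sqrt n|T_s-\theta(P)|\ge x\}\le C_0e^{-x/C_0}$ for all $x\ge0$.

**Remark 4.1 (Discussion of Assumption 4.1).** In the SS setting the assumption holds over *all* distributions, with $C_0=5$ and $\rho=4/\sqrt{nv_0}$ (Lemma S2).

One may also let $T_s$ ignore $s$ and use a cross-fitted learner whose fit is not reported. For the BDMI estimator with $[0,1]$-valued draws, Hoeffding's inequality on each fold gives (ii). Suppose an estimator is uniformly asymptotically Normal on $\mathcal P$, and its variance has a bounded, uniformly consistent estimator based on labeled data. Averaging that variance estimator over disjoint blocks of size $\ell$ gives $b=O(\ell)$. If $\varepsilon\to0$ and $\ell\to\infty$ slowly, then (i) holds with $\rho+b\sqrt\varepsilon\to0$.

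**Theorem 4.1 (BvM, uniformly over priors).** *Suppose Assumption 4.1 holds, $n\ge3$ and $\rho+b\sqrt\varepsilon\le h^2$. Let $\Pi$ be $L$-regular on $I$. Let $(s,v,t)$ be any value of the report with $[t-d_0,t+d_0]\subset I$, where $d_0>0$. There is a constant $C$, depending only on $(L,|I|,d_0,v_0,C_0)$, for which the following hold.*

*(i) If $v_s(P)\ge v_0$ whenever $\theta(P)\in I$, the exact posterior is within TV distance $Ch\log(e/h)$ of a mixture of the laws $\mathcal N(t,v'/n)$, $v'\in[v_0,C_0]$.*

*(ii) If $v\ge v_0$ and, for some $\xi\ge\sqrt\varepsilon$,*

$$
\Pi\{|\theta(P)-t|\le\xi,\ |v_s(P)-v|\le b\xi\}\ge e^{-\varepsilon\sqrt n},\tag{1}
$$

*then*

$$
\big\|\Pi_\theta(\cdot\mid s,v,t)-\mathcal N(t,v/n)\big\|_{\rm TV}\le C\{h\log(e/h)+b\xi\}.
$$

No true distribution appears in this theorem, so misspecification requires no separate treatment. Condition (1) concerns two numbers only. It asks that the prior not rule out the reported estimate and variance.

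**Corollary 4.1 (Robustness and efficiency in the SS setting).** *Let $\varepsilon\to0$ and $h=3\varepsilon^{1/4}$. Let $\Pi$ be $L$-regular on $I$, and let $\theta_0$ stay in a compact subset of the interior of $I$. Suppose $\|S-m^*\|_1\to0$ in probability, with $v_{m^*}(P_0)$ bounded away from zero. Suppose also that for each $\xi>0$, with probability tending to one,*

$$
\Pi\{|\theta(P)-\theta_0|\le\xi,\ |v_S(P)-v_S(P_0)|\le\xi\}\ge e^{-\varepsilon\sqrt n}.\tag{2}
$$

*Then*

$$
\big\|\Pi_\theta(\cdot\mid R)-\mathcal N\big(T_{m^*},v_{m^*}(P_0)/n\big)\big\|_{\rm TV}\to0\quad\text{in probability},\tag{3}
$$

*and $\mathrm{CovP}_\alpha(\Pi,P_0)\to1-\alpha$. Here $\Pi$, $P_0$ and $m^*$ may depend on $n$. Condition (2) holds for every fixed prior and every fixed $P_0$ in its support.*

The Gaussian law in (3) is the limit of BDMI in Theorem 4.2 of Sert et al. (2025). It is efficient when $m^*=m_0$. Hence, when the two nuisance draws have the same limit, BDMI merges with the exact posterior of every prior covered by the corollary.

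**Remark 4.2 (The Robins–Ritov model).** Let a binary outcome be missing at random, with a known propensity bounded below by a positive constant. Take $T_s$ to be the Horvitz–Thompson estimator and $\widehat v_s$ the sample variance of its summands. These summands are bounded and have variance at least $\theta(1-\theta)$. Theorem 4.1(i) therefore gives posterior concentration at rate $n^{-1/2}$, uniformly over propensities and over regression functions with mean in a compact subset of the interior of $I\subset(0,1)$. The prior may ignore the propensity entirely.

### 4.1 A converse for arbitrary reports

We now allow any report. Put $w=n^{-1/2}$, and let $W=[t_*,t_*+w]\subset I$, where $|I|\le1$.

**Assumption 4.2 (Nuisance alternatives at distance $\delta$).** The model contains a dominated family $P^j_{t,u}$, indexed by $j\le M$, $t\in I$ and $u\in[0,\delta]$, such that:

(i) $\theta(P^j_{t,u})=t$, and $P^j_{t,0}=P_t$ does not depend on $j$;

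(ii) $\|P^j_{t,u}-P^j_{t',u'}\|_{\rm TV}\le|t-t'|+|u-u'|$;

(iii) for $t,t'\in W$, the laws of $\mathcal D$ under $P^j_{t,\delta}$ and $P^j_{t',\delta}$ have $\chi^2$-divergence at most $C_1-1$.

Fix any prior $\Pi_0$ and any $\omega\in(0,1]$. Let $G_j$ be the law of $R$ under $P^j_{t,\delta}$, with $t$ uniform on $W$. Let $G_0$ be its law when $P\sim\Pi_0$ with probability $1-\omega$, and otherwise $P=P_t$ with $t$ uniform on $I$. Write $g_j$ and $g_0$ for their densities relative to a common measure.

**Theorem 4.2 (Necessity of the slope bound).** *Under Assumption 4.2, let $\alpha\in(0,1)$ and $\Gamma>0$, and put*

$$
\Lambda=\Gamma(1+\sqrt n\,\delta)+\log\frac{4\sqrt n}{\alpha\omega}.
$$

*For every report and every $j$, there are a $2$-regular prior $\Pi_1$ on the $j$th family and a distribution $P_0=P^j_{t,\delta}$ in its support, with $t\in W$, such that*

$$
\mathrm{CovP}_\alpha\big((1-\omega)\Pi_0+\omega\Pi_1,P_0\big)\le G_j(g_j\le e^\Lambda g_0)+C_1^{1/2}\Big(\frac8{\alpha\Gamma}\Big)^{1/4}.\tag{4}
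$$

*If there are disjoint events $E_j$ with $G_j(E_j)\ge1-\gamma$ for all $j$, then the first term in (4) is at most $\gamma+e^\Lambda/M$ for some $j$.*

Thus valid coverage for all regular priors limits the log-likelihood ratio to order $\sqrt n\,\delta+\log n$. It also limits $\log M$ to that order, where $M$ is the number of alternatives the report can distinguish. Proposition 3.1 gives the matching sufficient condition $\log M=o(\sqrt n\,\delta)$ for learning from a $\delta$-net.

### 4.2 The price of nuisance insensitivity

Take $I=[1/4,3/4]$, and fix $q>0$ and $p\ge1$. Let $\mathcal P_0$ consist of the SS distributions for which

$$
X\in[0,1]^p,\quad \|m_P\|_{C^q}\le1,\quad \theta(P)\in[1/3,2/3],\quad \mathrm{Var}_P\{Y-m_P(X)\}\ge1/10.
$$

Here $\|\cdot\|_{C^q}$ is the Hölder norm, including the supremum norm. We consider two properties of a sequence of reports $R_n$.

- It has *nuisance accuracy $\delta_n$* if some estimator $\widehat m(R_n)$ satisfies $\sup_{P\in\mathcal P_0}\mathbb P_P(\|\widehat m-m_P\|_1>\delta_n)\to0$.
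- It is *nuisance-insensitive* if (3) holds, with $m^*=m_{P_{0,n}}$, for every $L$, every sequence of $L$-regular priors $\Pi_n$, and every sequence $P_{0,n}\in\mathcal P_0$ such that, for each $\xi>0$ and all large $n$,

$$
\Pi_n(\|P-P_{0,n}\|_{\rm TV}\le\xi)\ge e^{-\sqrt n/\log n}.\tag{5}
$$

**Theorem 4.3 (Main result).** *Let $\delta_n^*=n^{-q/(2q+2p)}$.*

*(i) Nuisance-insensitive reports with nuisance accuracy $\delta_n$ exist if and only if $\delta_n/\delta_n^*\to\infty$. They can be obtained from Algorithm 1.*

*(ii) Suppose $R_n$ has nuisance accuracy $\delta_n=o(\delta_n^*)$. For every regular prior $\Pi_0$ and every $\omega\in(0,1)$, there are a regular prior $\Pi\ge(1-\omega)\Pi_0$ and a distribution $P_0\in\mathcal P_0$ in its support, neither depending on $n$, such that*

$$
\liminf_{n\to\infty}\mathrm{CovP}_\alpha(\Pi,P_0)=0\qquad\text{for every }\alpha\in(0,1).
$$

**Remark 4.3 (Interpretation).** The prior in (ii) inherits every lower bound on prior mass satisfied by $\Pi_0$, up to a constant. The added components use the true covariate law and regression functions in the correct Hölder ball. The failure is therefore not caused by misspecification.

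The threshold equals the familiar cost $(n\beta)^{-q/(q+p)}$ of pure privacy at $\beta=n^{-1/2}$; see Barber and Duchi (2014) for Lipschitz densities. Here that cost follows from Bayesian validity alone.

## 5 Concluding discussions

Exact Bayesian updating can be as insensitive to the nuisance as a debiased estimator, provided it uses a suitable summary. This costs no first-order efficiency for the target. It does cost accuracy for the nuisance, and over Hölder classes the cost is exactly a doubling of the dimension.

The results have three limits. The SS application assumes a bounded outcome. The error bound in Theorem 4.1 has not been optimized and gives little guidance at moderate sample sizes. Finally, the converse concerns one report that must serve all regular priors. It uses priors that couple $\theta$ to rapidly varying nuisance directions, so a report designed for a narrower class of priors may keep more information.

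# Supplement

## S1 Proofs of the main results

### S1.1 Preliminaries

We use three standard facts.

- **Bounded differences.** If a function $F$ of $n$ independent variables changes by at most $c$ in each coordinate, then $\mathbb E e^{x(F-\mathbb EF)}\le e^{nx^2c^2/8}$ for all real $x$.
- **Kolmogorov–Tikhomirov.** Every subset of the unit ball of $C^q([0,1]^p)$ has a supremum-norm $a$-net of log-cardinality at most $Ca^{-p/q}$.
- **Varshamov–Gilbert.** For $H\ge8$, there are at least $2^{H/8}$ vectors in $\{-1,1\}^H$ with pairwise Hamming distance at least $H/8$.

The next two lemmas are proved in Section S2.

**Lemma S1.** *Let $k(\mathcal L)>0$ change by a factor of at most $e^{\lambda/\sqrt n}$ in each coordinate, where $\lambda\le1$. Put $z(P)=\mathbb E_Pk$ and $d\widetilde{\mathbb P}_P=\{k/z(P)\}\,d\mathbb P_P$. Then:*

*(a) $|\log z(P)-\log z(P')|\le2\lambda\sqrt n\,\|P-P'\|_{\rm TV}$.*

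*(b) For every event $A$, $|\widetilde{\mathbb P}_P(A)-\mathbb P_P(A)|\le\lambda\mathbb P_P(A)^{1/2}$. In particular, $\widetilde{\mathbb P}_P(A)\le2\mathbb P_P(A)^{1/2}$.*

**Lemma S2.** *In the SS setting one may take $b=5$. For every $v_0>0$, Assumption 4.1 holds with $C_0=5$ and $\rho=4/\sqrt{nv_0}$.*

### S1.2 Proof of Proposition 3.1

Replacing one observation changes $d_n(m)$ by at most $2/n$. Each sampling weight, and hence their sum, changes by a factor of at most $e^{\varepsilon/(2\sqrt n)}$. This proves privacy.

Define $d(m)$ like $d_n(m)$, with expectations in place of averages. Let $m^\circ$ attain $a=\min_{\mathcal M}\|m-m_P\|_1$. Then $d(m^\circ)\le a$. Taking $m'=m^\circ$ in the maximum gives

$$
d(m)\ge\|m^\circ-m\|_1-a\ge\|m-m_P\|_1-2a.
$$

Put $\Delta=\max_m|d_n(m)-d(m)|$. The maximal inequality for $M^2$ averages of $[-1,1]$-valued variables gives $\mathbb E\Delta\le\{2\log(2M^2)/n\}^{1/2}$.

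Let $\tau=\varepsilon\sqrt n/4$, and let $H\le\log M$ be the entropy of $S$ given $\mathcal L$. Then

$$
\tau\,\mathbb E\{d_n(S)\mid\mathcal L\}-H=-\log\sum_m e^{-\tau d_n(m)}\le\tau d_n(m^\circ).
$$

Combining these bounds yields $\mathbb E\|S-m_P\|_1\le3a+2\mathbb E\Delta+\tau^{-1}\log M$. ∎

### S1.3 Proof of Theorem 4.1

By increasing $C$, we may assume that $h$, and in part (ii) also $b\xi$, is smaller than a suitable constant. Note that $n^{-1/2}\le\sqrt\varepsilon\le b\sqrt\varepsilon\le h^2$. Write $\varphi_v$ for the $\mathcal N(0,v)$ density.

*Step 1: The likelihood.* Put $a=2\sqrt{n\varepsilon}/b$. The conditional density of $(S,V)$ at $(s,v)$ is

$$
k(\mathcal L)=k(s\mid\mathcal L)\,\frac a2\,e^{-a|v-\widehat v_s|}.
$$

It satisfies Lemma S1 with $\lambda=3\sqrt\varepsilon$. The likelihood of the report is $z(P)\widetilde{\mathbb P}_P(A)$, where $A$ is the event that $T_s$ rounds to $t$.

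Put $x=\sqrt n\{t-\theta(P)\}$. The event $A$ says that $\sqrt n\{T_s-\theta(P)\}$ lies in an interval of length $h$ centered at $x$. Assumption 4.1(ii) and Lemma S1(b) give

$$
\widetilde{\mathbb P}_P(A)\le Ce^{-|x|/(2C_0)}.\tag{S.1}
$$

Let $\nu'$ be the probability measure proportional to $\pi(t\mid\eta)z(P_{t,\eta})\nu(d\eta)$. On $\{\theta\in I\}$, the unnormalized posterior of $(\eta,x)$ is $D\,\nu'(d\eta)f_\eta(x)\,dx$, where $\theta=t-x/\sqrt n$ and

$$
D=\Pi(\theta\in I)\frac h{\sqrt n}\int\pi(t\mid\eta)z(P_{t,\eta})\,\nu(d\eta),
$$

$$
f_\eta(x)=\frac{\pi(\theta\mid\eta)z(P_{\theta,\eta})}{\pi(t\mid\eta)z(P_{t,\eta})}\cdot\frac{\widetilde{\mathbb P}_{P_{\theta,\eta}}(A)}h\,\mathbf 1\{\theta\in I\}.
$$

By regularity and Lemma S1(a), the first ratio lies between $e^{-7Lh^2|x|}$ and $e^{7Lh^2|x|}$. Hence, for every $\eta$,

$$
f_\eta(x)\le Ch^{-1}e^{-|x|/(4C_0)}.\tag{S.2}
$$

*Step 2: Mass outside $I$.* A log-Lipschitz density on $I$ is bounded above and below by constants depending on $L$ and $|I|$. Also, $\sup z/\inf z\le e^{6h^2\sqrt n}$ by Lemma S1(a). By (S.1), the unnormalized mass of $\{\theta\notin I\}$, divided by $D$, is at most

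$$
C\frac{\sqrt n}h\exp\Big\{6h^2\sqrt n-\frac{d_0\sqrt n}{2C_0}\Big\}\le Ch.
$$

The last inequality uses that $h$ is small and $h\ge n^{-1/4}$.

*Step 3: Approximation for each nuisance value.* Put $v_\eta=v_s(P_{t,\eta})$, and suppose $v_\eta\ge v_0/2$. Replacing the observations one at a time shows that

$$
|v_s(P)-v_s(P')|\le b\|P-P'\|_{\rm TV}.\tag{S.3}
$$

Let $x_0=8C_0\log(e/h)$. For $|x|\le x_0$, we have $\theta\in I$ and $|v_s(P_{\theta,\eta})-v_\eta|\le Lh^2x_0\le Ch$. Assumption 4.1(i) therefore applies. The function $\varphi_{v'}(x)$ is bounded and Lipschitz in $(x,v')$ for $v'\ge v_0/4$. With Lemma S1(b), this gives

$$
\big|h^{-1}\widetilde{\mathbb P}_{P_{\theta,\eta}}(A)-\varphi_{v_\eta}(x)\big|\le\frac{3\sqrt\varepsilon+2\rho}h+Ch\le Ch.
$$

The first ratio in $f_\eta$ is $1+O(h)$ on this range. Both $f_\eta$ and $\varphi_{v_\eta}$ have mass $O(h)$ outside it, by (S.2) and $v_\eta\le C_0$. Thus

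$$
\int|f_\eta-\varphi_{v_\eta}|\le Ch\log(e/h).\tag{S.4}
$$

In part (i), this holds for every $\eta$. Integrating against $\nu'$, adding Step 2 and normalizing proves (i).

*Step 4: Identification of the variance.* The variable $a\widehat v_s$ has bounded differences $2\sqrt{\varepsilon/n}$. Consequently

$$
\mathbb E_Pe^{a|\widehat v_s-v_s(P)|}\le2e^{\varepsilon/2}\le3,
\qquad
\mathbb E_Pe^{-a|\widehat v_s-v_s(P)|}\ge1/3,
$$

where the second bound follows from Jensen's inequality. Over all data sets, $k(s\mid\mathcal L)$ varies by a factor of at most $e^{\varepsilon\sqrt n}$. Hence there is a $z_0>0$, not depending on $P$, with

$$
\tfrac13z_0e^{-a|v-v_s(P)|}\le z(P)\le3z_0e^{\varepsilon\sqrt n}e^{-a|v-v_s(P)|}.
$$

Put $\zeta=(1+L)b\xi$. Condition (1), regularity and (S.3) imply $\nu(|v_\eta-v|\le\zeta)\ge e^{-\varepsilon\sqrt n}$. Since $a\zeta\ge4\varepsilon\sqrt n$,

$$
\nu'(|v_\eta-v|>2\zeta)\le Ce^{2\varepsilon\sqrt n-a\zeta}\le Ce^{-2\varepsilon\sqrt n}\le Cn^{-2}.
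$$

By (S.2), these values of $\eta$ contribute mass at most $Cn^{-2}/h\le Ch$. For all other $\eta$, (S.4) holds and $\int|\varphi_{v_\eta}-\varphi_v|\le C\zeta$. Adding Step 2 and normalizing proves (ii). ∎

### S1.4 Proof of Corollary 4.1

For fixed $s$, the variable $\sqrt n(T_s-T_{m^*})$ has mean zero and variance at most $2\|s-m^*\|_1$. The variable $\widehat v_s-v_s(P_0)$ has mean zero and variance $O(1/n)$, uniformly in $s$.

Given $S=s$, the data have the tilted law of Lemma S1, with $\lambda=\varepsilon$. Chebyshev's inequality and Lemma S1(b) show that both variables, evaluated at $s=S$, tend to zero in probability. Also, $|v_s(P_0)-v_{m^*}(P_0)|\le C\|s-m^*\|_1$. The Laplace noise vanishes and $h\to0$. Therefore, in probability,

$$
\sqrt n(\overline T-T_{m^*})\to0,\qquad V-v_S(P_0)\to0,\qquad V-v_{m^*}(P_0)\to0,\qquad\overline T-\theta_0\to0.
$$

Choose $v_0>0$ with $v_{m^*}(P_0)\ge2v_0$. By Lemma S2, $h^2\ge\rho+b\sqrt\varepsilon$ for large $n$. For fixed $\xi>0$, condition (2) now implies (1) with $2\xi$, with probability tending to one. Theorem 4.1(ii) bounds the distance between the posterior and $\mathcal N(\overline T,V/n)$ by $C\xi+o(1)$.

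Since $\xi$ is arbitrary, the displayed limits give (3). Coverage follows from the central limit theorem for $T_{m^*}$ in Lemma S2. The last assertion follows from (S.3), the bound $|\theta(P)-\theta_0|\le\|P-P_0\|_{\rm TV}$, and $\varepsilon\sqrt n\to\infty$. ∎

### S1.5 Proof of Theorem 4.2

*Step 1: A family of regular priors.* Fix $j$, put $\kappa=\Gamma/w$, and define

$$
\chi(t)=\min\{1,\max\{0,(t-t_*)/w\}\}.
$$

For $c\in[0,1]$, define $\Pi^c$ as follows. Draw $\theta$ uniformly on $I$. Independently, let $\eta+w$ be exponential with rate $\kappa$. Set

$$
u=\eta+cw\chi(\theta),\qquad P=P^j_{\theta,[u]},
$$

where $[u]$ is the projection of $u$ onto $[0,\delta]$. For fixed $\eta$, the map $\theta\mapsto[u]$ is $1$-Lipschitz. Hence $\Pi^c$ is $2$-regular.

On $\{u>0\}$, the joint prior density of $(\theta,u)$ at $(t,u)$ is exactly

$$
|I|^{-1}\kappa e^{-\kappa(u+w)}e^{c\Gamma\chi(t)}.
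$$

In particular, every $P^j_{t,\delta}$ is in the support of $\Pi^c$, and

$$
\Pi^c(\theta\in W,\ u\ge\delta)\ge we^{-\Gamma(1+\sqrt n\delta)}.\tag{S.5}
$$

*Step 2: The posterior is nearly an exponential tilt.* Let $g_{t,u}(r)$ be the density of the report under $P^j_{t,u}$. Define

$$
A_r(t)=|I|^{-1}\int_0^\infty\kappa e^{-\kappa(u+w)}g_{t,[u]}(r)\,du,
\qquad
\mu_{c,r}(dt)\propto e^{c\Gamma\chi(t)}A_r(t)\,dt.
$$

Consider the prior $(1-\omega)\Pi_0+\omega\Pi^c$. The part of its posterior coming from $\Pi^c$ with $u>0$ has $\theta$-marginal $\mu_{c,r}$. Restricting to $t\in W$ and $u\ge\delta$ shows that its unnormalized mass is at least

$$
\omega we^{-\Gamma(1+\sqrt n\delta)}g_j(r).
$$

The remaining mass is at most $g_0(r)$, because $P=P_\theta$ when $u\le0$. By the definition of $\Lambda$,

$$
\|\Pi_\theta(\cdot\mid r)-\mu_{c,r}\|_{\rm TV}\le\alpha/4\qquad\text{on }\{g_j>e^\Lambda g_0\}.\tag{S.6}
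$$

*Step 3: Most tilts cover little of $W$.* We average over the tilt, a standard device in statistical mechanics. Differentiation gives

$$
\frac d{dc}\int\chi\,d\mu_{c,r}=\Gamma\,\mathrm{Var}_{\mu_{c,r}}(\chi).
$$

Since $0\le\chi\le1$, it follows that $\int_0^1\mathrm{Var}_{\mu_{c,r}}(\chi)\,dc\le1/\Gamma$.

Let $B_{c,r}$ be the interval of points $t\in W$ at which both tails of $\mu_{c,r}$ have mass at least $\alpha/4$. Write its length as $w\ell_{c,r}$. If it is nonempty, let $x_1\le x_2$ be the values of $\chi$ at its endpoints, and let $\bar x$ be the mean of $\chi$. Then

$$
\mathrm{Var}_{\mu_{c,r}}(\chi)\ge\frac\alpha4\{(\bar x-x_1)_+^2+(x_2-\bar x)_+^2\}\ge\frac\alpha8\ell_{c,r}^2.
$$

Thus $\int_0^1\ell_{c,r}\,dc\le\{8/(\alpha\Gamma)\}^{1/2}$.

Draw $c$ and $t$ independently and uniformly from $[0,1]$ and $W$. If $R$ is generated under $P^j_{t_*,\delta}$, it is independent of $(c,t)$. The event $\{t\in B_{c,R}\}$ then has probability at most $\{8/(\alpha\Gamma)\}^{1/2}$. If instead $R$ is generated under $P^j_{t,\delta}$, the Cauchy–Schwarz inequality and Assumption 4.2(iii) bound its probability by $C_1^{1/2}\{8/(\alpha\Gamma)\}^{1/4}$.

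By (S.6), coverage of $t$ requires either $t\in B_{c,R}$ or $g_j(R)\le e^\Lambda g_0(R)$. So (4) holds on average over $(c,t)$, and hence for some pair. Take $\Pi_1=\Pi^c$ for that pair.

*Step 4: Many alternatives.* We finish with a packing argument, as in Hardt and Talwar (2010). Since the $E_j$ are disjoint, $G_0(E_j)\le1/M$ for some $j$. For that index,

$$
G_j(g_j\le e^\Lambda g_0)\le G_j(E_j^c)+e^\Lambda G_0(E_j)\le\gamma+e^\Lambda/M.\qquad∎
$$

### S1.6 Proof of Theorem 4.3

*Sufficiency in (i).* Let $\mathcal M$ be a supremum-norm $\delta_n^*$-net of the $[0,1]$-valued Hölder ball, with

$$
\log M\le C(\delta_n^*)^{-p/q}=C\sqrt n\,\delta_n^*.
$$

Take $\varepsilon=\max\{(\delta_n^*/\delta_n)^{1/2},1/\log n\}$, which tends to zero. Proposition 3.1 gives

$$
\sup_{P\in\mathcal P_0}\mathbb E_P\|S-m_P\|_1=O(\delta_n^*/\varepsilon).
$$

This is both $o(\delta_n)$ and $o(1)$, so the report has nuisance accuracy $\delta_n$. By (S.3), condition (5) implies (2). Corollary 4.1 then gives nuisance insensitivity.

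*Alternatives for the lower bounds.* Fix a smooth nonzero function $\phi$ supported in $(0,1)^p$, with $\int\phi=0$ and $|\phi|\le1$. Divide $[0,1]^p$ into $J^p$ equal cubes, and place a rescaled copy of $\phi$, with a sign, in each. The Varshamov–Gilbert bound gives mean-zero functions $e_1,\dots,e_M$ with

$$
M\ge2^{J^p/8},\quad\|e_j\|_\infty\le1,\quad\|e_j\|_{C^q}\le C_2J^q,\quad\|e_j-e_l\|_1\ge c_1\quad(j\ne l).
$$

Let $B\in(0,1/8]$. Let $f_*$ have mean zero and $\|f_*\|_{C^q}\le1/8-B$. Put $\delta=B/(C_2J^q)$, and take $W\subset[1/3,2/3]$. Under $P^j_{t,u}$, let $X$ be uniform and let $Y$ be Bernoulli with conditional mean

$$
t+f_*(X)+ue_j(X).
$$

These means lie in $[1/8,7/8]$ and in the Hölder ball. Parts (i) and (ii) of Assumption 4.2 are immediate. In part (iii), the $\chi^2$-divergence for one labeled observation is at most $64/(7n)$, and the law of $\mathcal U$ is fixed. We may therefore take $C_1=e^{10}$. Also, $P^j_{t,\delta}\in\mathcal P_0$ for $t\in W$.

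Suppose the reports have nuisance accuracy $\delta_n$ and

$$
c_1\delta>2(\delta_n+w).\tag{S.7}
$$

Then the events $E_j=\{\|\widehat m-t_*-f_*-\delta e_j\|_1\le\delta_n+w\}$ are disjoint, and $\min_jG_j(E_j)\to1$.

Take $J=\lceil An^{1/(2q+2p)}\rceil$, with $A$ and $B$ fixed. For a constant $c_2>0$ independent of $A$ and $B$,

$$
\delta\sim\frac{B}{C_2A^q}\,\delta_n^*,\qquad\liminf_n\frac{\log M}{\sqrt n\,\delta}\ge c_2A^{p+q}.
$$

Set $\Gamma=c_2A^{p+q}/2$. Since $\sqrt n\,\delta$ grows polynomially, $e^\Lambda/M\to0$ whenever $\log\{1/(\alpha\omega)\}=O(\log n)$. Under (S.7), Theorem 4.2 therefore supplies indices $j=j_n$ with

$$
G_j(g_j\le e^\Lambda g_0)\to0.\tag{S.8}
$$

*Necessity in (i).* Suppose $\delta_n/\delta_n^*$ is bounded along a subsequence, and work along it. Take $f_*=0$, $B=1/8$ and $t_*=1/2$. Choose $A>0$ small enough that (S.7) holds for large $n$. Put $\omega=1$ and $\alpha=1/n$.

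By (S.8), there are $t_n\in W$ such that the event in (S.6) has probability tending to one under $P_{0,n}=P^{j_n}_{t_n,\delta}$. By (S.5), both $\Pi^0$ and $\Pi^1$ satisfy (5).

If the reports were nuisance-insensitive, $\mu_{0,R}$ and $\mu_{1,R}$ would both merge with the Gaussian law in (3). Its center is within $O_{\mathbb P}(w)$ of $W$, and its standard deviation is of order $w$. Its mass on each side of $W$ is thus bounded away from zero in probability. It would follow that

$$
\frac{\mu_{1,R}(\theta>t_*+w)\,/\,\mu_{1,R}(\theta<t_*)}{\mu_{0,R}(\theta>t_*+w)\,/\,\mu_{0,R}(\theta<t_*)}\to1
$$

in probability. By the definition of $\mu_{c,r}$, this ratio equals $e^\Gamma>1$. This is a contradiction.

*Proof of (ii).* We construct the prior and the true distribution in stages. Start with $\Pi^{(0)}=\Pi_0$, $f_0=0$ and $t_0=1/2$.

At stage $k$, use the alternatives above with $f_*=f_{k-1}$, $t_*=t_{k-1}$, $B=2^{-k-3}$ and $\alpha_k=2^{-k}$. First choose a weight $\omega_k>0$, which may be arbitrarily small. Next choose $A$ so large that the second term in (4) is at most $\alpha_k/2$. Because $\delta_n=o(\delta_n^*)$, (S.7) holds for large $n$.

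By (S.8) and Theorem 4.2, for every sufficiently large $n_k$ there are a $2$-regular prior $\Pi_k$ and a distribution $P^{(k)}$ in its support such that, at sample size $n_k$,

$$
\mathrm{CovP}_{\alpha_k}(\Pi^{(k)},P^{(k)})\le\alpha_k,
\qquad
\Pi^{(k)}=(1-\omega_k)\Pi^{(k-1)}+\omega_k\Pi_k.
$$

The regression function of $P^{(k)}$ is $m_k=t_k+f_k$, where $t_k\in W$ and $f_k=f_{k-1}+\delta e_j$. Taking $n_k$ large makes $\|m_k-m_{k-1}\|_\infty$ arbitrarily small. In particular, we can keep all windows $W$ inside $[1/2,0.6]$.

It remains to preserve this failure through later stages. For $\tau>0$, define

$$
F_k(\tau)=\Big\{\min\big[\Pi^{(k)}(\theta\le t_k+\tau\mid R_{n_k}),\ \Pi^{(k)}(\theta\ge t_k-\tau\mid R_{n_k})\big]\ge\frac{\alpha_k}2-\tau\Big\}.
$$

As $\tau\downarrow0$, these events decrease to the coverage event. Choose $\tau_k\le\alpha_k/n_k$ so that $\mathbb P_{P^{(k)}}\{F_k(\tau_k)\}\le2\alpha_k$. Choose the weights with $\sum_k\omega_k\le\min(\omega,1/2)$. Make all later weights and increments so small that

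$$
\sum_{l>k}\|m_l-m_{l-1}\|_\infty\le\tau_k,
\qquad
\sum_{l>k}\omega_l\le\tfrac12\tau_k\omega_k7^{-n_k}.
$$

Allotting a fraction $2^{-l}$ of each bound to stage $l$ leaves only finitely many constraints at each stage.

The functions $m_k$ converge uniformly and define a distribution $P_0\in\mathcal P_0$. The priors $\Pi^{(k)}$ converge in TV to a countable mixture $\Pi\ge(1-\omega)\Pi_0$, with positive weight on every $\Pi_k$. This mixture is regular. Its support is closed and contains every $P^{(k)}$, so it contains $P_0$.

Any two of our Bernoulli models have likelihood ratio at most $7^{n_k}$ at sample size $n_k$, and the same is true of their reports. The components after stage $k$ therefore have total posterior weight at most $\tau_k$. Also, $|\theta_0-t_k|\le\tau_k$. Hence coverage of $\theta_0$ under $\Pi$, at level $1-\alpha_k$, implies $F_k(\tau_k)$.

Finally, the data laws under $P_0$ and $P^{(k)}$ differ in TV by at most $n_k\tau_k\le\alpha_k$. Thus $\mathrm{CovP}_{\alpha_k}(\Pi,P_0)\le3\alpha_k$ at sample size $n_k$. Coverage is nonincreasing in $\alpha$, so it tends to zero along $(n_k)$ for every fixed $\alpha$. ∎

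## S2 Proofs of the remaining results: Preliminary lemmas

### S2.1 Proof of Lemma S1

For (a), replace $P$ by $P'$ one coordinate at a time. After the other coordinates are integrated out, the remaining function $k_i$ satisfies $\sup k_i\le e^{\lambda/\sqrt n}\inf k_i$. Therefore

$$
\frac{\int k_i\,dP}{\int k_i\,dP'}\le1+(e^{\lambda/\sqrt n}-1)\|P-P'\|_{\rm TV}\le\exp\Big\{\frac{2\lambda}{\sqrt n}\|P-P'\|_{\rm TV}\Big\}.
$$

Multiply the $n$ bounds, and then exchange $P$ and $P'$.

For (b), put $F=\log k$. Jensen's inequality gives $z(P)\ge e^{\mathbb E_PF}$. By the bounded differences inequality,

$$
\mathbb E_P\{k/z(P)\}^2\le\mathbb E_Pe^{2(F-\mathbb E_PF)}\le e^{\lambda^2/2}\le1+\lambda^2.
$$

Thus $k/z(P)$ has mean one and variance at most $\lambda^2$. The Cauchy–Schwarz inequality completes the proof. ∎

### S2.2 Proof of Lemma S2

An unbiased sample variance is the average of $(x_i-x_j)^2/2$ over all pairs. If the observations have range at most $r$, it is at most $r^2/2$, and replacing one observation changes it by at most $r^2/n$. Taking $r=2$ for $Y-s(X)$ and $r=1$ for $s(X)$ gives $b=5$ and $\widehat v_s\le5/2$.

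The variable $\sqrt n\{T_s-\theta(P)\}$ is a sum of independent centered terms, each bounded by $2/\sqrt n$, with total variance $v_s(P)$. The Berry–Esseen inequality bounds its Kolmogorov distance from $\mathcal N(0,v_s(P))$ by $2/\sqrt{nv_s(P)}$. This proves part (i) of Assumption 4.1.

The squared ranges of these terms sum to at most $4+n/N\le5$. Hoeffding's inequality gives the tail bound $2e^{-2x^2/5}\le5e^{-x/5}$, which proves part (ii). ∎
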